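# When More Data Destabilizes Learning-Based Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov-based measures such as the $\rho$-gap value training data by the control performance that can be certified with it. We show how far such measures can be improved. We consider control laws that cancel the posterior mean of a correctly specified Gaussian process, with training inputs chosen independently of the unknown dynamics. For fixed inputs, a Lyapunov condition that holds with probability above $1/2$ holds with at least the same probability after data are added, and this threshold is sharp. The closed loop itself is not monotone in the data. In a scalar low-gain tracking example, a fourth sample raises the ultimate error of solutions starting near the reference from arbitrarily small to arbitrarily large, with probability arbitrarily close to one. Hence, at any confidence above $1/2$, every Lyapunov function computed from the data overestimates the three-sample error by an arbitrarily large factor. For planar set-point regulation with strongly correlated outputs, the probability of stability can approximate any finite sequence as samples are added. With two independent outputs, more data can at most quadruple the probability that the Jacobian at the set point is not Hurwitz.

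## 1 Introduction

Gaussian process (GP) models are popular in learning-based control because their error bounds can be turned into stability certificates (Lederer et al., 2019). These certificates can in turn be used to value training data (Lederer et al., 2020, 2023). In particular, Lederer et al. (2021) define the $\rho$-gap for systems with correlated outputs and use it to select data subsets. They make two observations that suggest that data can be harmful. Their error bound can grow when samples are added (their Remark 1), and in their experiment the selected subsets track better than the full data set. This leaves two questions. Can the certificates be made monotone in the data? Can they be sharpened until they reflect the actual performance?

Harmful data are a familiar topic in supervised learning. Learning curves of empirical risk minimizers need not be monotone (Loog et al., 2019), and the risk of linear regression can rise and fall in any pattern as features are added (Chen et al., 2021). However, the Bayes risk of a correctly specified model never increases with the data (Viering and Loog, 2023). In control, deterioration has been traced to computational delays (Dai et al., 2023) and to statistically inconsistent designs (Zeng et al., 2024). We are not aware of an earlier example in which exact, correctly specified GP regression loses stability with high probability because a sample is added.

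We answer both questions for the control law used in the experiment of Lederer et al. (2021), with training inputs that do not depend on the unknown dynamics. The first answer is positive: every Lyapunov certificate with confidence above $1/2$ passes to all larger data sets. The second answer is negative: one additional sample can destroy tracking in a scalar system. Together, the two results give a lower bound on the conservatism of all Lyapunov certificates computed from data. We also show that correlated outputs allow the probability of stability to approximate any finite sequence, even for a constant reference, whereas independent outputs do not.

Section 2 describes the setting, and Section 3 collects two properties of GP model errors. Section 4 treats certificates, Section 5 presents the examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Statement

We study the system
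$$
\dot x=g(x)+u,\qquad g(x)=Af(x), \tag{1}
$$
with $x,u\in\mathbb R^d$, a known matrix $A\in\mathbb R^{d\times d_f}$ and an unknown function $f$.

**Assumption 1.** The components $f_i$ are independent centered GPs with squared exponential kernels
$$
k_i(x,x')=s_i^2\exp\left(-\tfrac12(x-x')^T\Lambda_i^{-1}(x-x')\right),\qquad \Lambda_i\succ0 .
$$

**Assumption 2.** A data set $\mathbb D$ consists of finitely many inputs $x^{(n)}$ and targets $y^{(n)}=g(x^{(n)})+\epsilon^{(n)}$. The noise is i.i.d. $\mathcal N(0,\Sigma_{\rm on})$ with $\Sigma_{\rm on}\succ0$, and is independent of $f$. The inputs are deterministic, and subsets are chosen without reference to the targets.

Random inputs occur only in Theorem 8(ii). The learner knows the kernels and $\Sigma_{\rm on}$, and computes the exact posterior mean $\mu_{\mathbb D}=E[g\mid\mathbb D]$. For a smooth reference $r$ and a gain $K>0$, it applies
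$$
u=-\mu_{\mathbb D}(x)-K(x-r(t))+\dot r(t).
$$
In terms of the model error $h_{\mathbb D}=g-\mu_{\mathbb D}$, the tracking error $e=x-r$ obeys
$$
\dot e=-Ke+h(r(t)+e),\qquad h=h_{\mathbb D}. \tag{2}
$$
A known prior mean would cancel in (2). Almost surely, $h_{\mathbb D}$ is smooth and grows at most linearly, so solutions exist for all time. We regard $h_{\mathbb D}$ as a random element of $\mathcal F=C^1(\mathbb R^d,\mathbb R^d)$, with the topology of $C^1$ convergence on compact sets.

A Lyapunov analysis chooses a differentiable function $V$, a region $\mathcal R$ and a margin $w$, and verifies
$$
\nabla_eV(e,t)^T\big(-Ke+h(r(t)+e)\big)+\partial_tV(e,t)\le -w(e,t)\quad\text{for all }(e,t)\in\mathcal R, \tag{3}
$$
possibly with strict inequality. Each of these constraints is affine in $h$, which motivates the following definition.

**Definition 1.** A *certificate* is a Borel set $\mathcal C\subset\mathcal F$ that is an intersection of open or closed half-spaces. It *proves* a property if (2) has that property for every $h\in\mathcal C$. Its *confidence* for $\mathbb D$ is $P(h_{\mathbb D}\in\mathcal C)$.

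Condition (3) and uniform error bounds define certificates, and so does every closed convex set. Lyapunov functions that depend on the unknown $f$ itself are not covered. We ask how the confidence of certificates, and the actual behavior of (2), change when $\mathbb D$ grows.

## 3 Model Errors of Gaussian Process Regression

We first relate the errors of nested data sets, and then determine their shape for large length scales.

### 3.1 Nested Data Sets

Gaussian conditioning is an orthogonal projection, so $h_{\mathbb D}$ is independent of the targets in $\mathbb D$. For $\mathbb D\subset\mathbb D'$, it follows that
$$
h_{\mathbb D}=h_{\mathbb D'}+(\mu_{\mathbb D'}-\mu_{\mathbb D}) \tag{4}
$$
is a sum of two independent centered GPs.

Independence also shows that $P(h_{\mathbb D}\in\mathcal C)$ equals the posterior probability of this event. If a certificate is chosen after seeing the targets, its confidence is therefore an average of confidences of fixed certificates. Such a choice cannot prove a given property with higher confidence than fixed certificates can.

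### 3.2 Large Length Scales

GP regression approaches polynomial interpolation as the length scale grows (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). We need the corresponding statement for the error.

**Lemma 2.** *Let $d=d_f=1$ and $A=1$, with signal variance $s^2$, $\Lambda=\ell^2$ and noise standard deviation $0<\sigma_{\rm on}\le s\ell^{-n-1}$. Let $\mathbb D$ have fixed distinct inputs $z_1,\dots,z_n$, and put $p_n(x)=\prod_{j\le n}(x-z_j)$. Then there are centered Gaussian variables $\xi_n$, whose variance tends to $1/n!$ as $\ell\to\infty$, such that for every compact interval $I$,*
$$
E\sup_{x\in I}\left|s^{-1}\ell^{n}h_{\mathbb D}(x)-\xi_np_n(x)\right|=O(1/\ell).
$$

Each sample thus shrinks the model error by a factor of order $\ell$, but it also changes its shape.

## 4 Monotonicity of Lyapunov Certificates

Anderson's theorem (Anderson, 1955) states that $P(X+v\in C)\le P(X\in C)$ for every centered Gaussian vector $X$, every vector $v$ and every convex set $C=-C$. By (4), a uniform error bound that is valid for $\mathbb D$ therefore remains valid for every larger data set. The growth noted in Remark 1 of Lederer et al. (2021) can be avoided by keeping the old bound.

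Condition (3) is one-sided, so Anderson's theorem does not apply to it. The following inequality removes the symmetry requirement. It is a short consequence of the symmetrization of Ehrhard (1983), although we know of no reference for it.

**Lemma 3.** *Let $X,W$ be independent centered Gaussian vectors in $\mathbb R^n$, and let $C$ be closed and convex. Then*
$$
P(X+W\in C)\le\max\{1/2,\;P(X\in C)\}.
$$

We state the consequence for several subsets at once, so that it also covers control laws that switch subsets between time intervals.

**Theorem 4.** *Under Assumptions 1 and 2, let $\mathbb D_1,\dots,\mathbb D_S\subset\mathbb D'$, and let $\mathcal C_1,\dots,\mathcal C_S$ be certificates. If*
$$
\gamma=P(h_{\mathbb D_j}\in\mathcal C_j\text{ for all }j)>1/2,
$$
*then $P(h_{\mathbb D'}\in\mathcal C_j\text{ for all }j)\ge\gamma$.*

*The threshold is sharp. For every $\delta>0$, there is a scalar system with $r\equiv0$ and a condition (3) with $V=e^2$ whose confidence is at least $1/2-\delta$ for one sample and at most $\delta$ after a second sample is added.*

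Under these assumptions, discarding data saves computation but never improves what can be certified with confidence above $1/2$. This holds for every Lyapunov function, and regardless of how tightly the probability of (3) is estimated.

For $d=1$ and $r\equiv0$, certified and actual behavior coincide. Given $0<b<B$, all solutions with $|e(0)|\le B$ satisfy $\limsup_{t\to\infty}|e(t)|\le b$ exactly when $e(-Ke+h(e))<0$ for $b<|e|\le B$. This condition is a certificate. Once its probability exceeds $1/2$, further data cannot reduce it.

## 5 Destabilization Through Additional Data

We now show that either a moving reference or a second state is enough to break the monotonicity of the actual behavior.

### 5.1 Scalar Tracking

Let $d=d_f=1$ and $A=1$, and consider the reference
$$
r(t)=\cos t+\cos3t+\cos5t-\tfrac12\sin t. \tag{5}
$$
Let $\mathbb D_n$ consist of samples at the first $n$ of the points
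$$
0,\quad \sqrt{39/8},\quad -\sqrt{39/8},\quad 1,\quad -1,
$$
all of which the reference visits. For a small parameter $\eta>0$, set
$$
\ell=\eta^{-2},\qquad s=\eta^{-5},\qquad \sigma_{\rm on}=\eta^{7},\qquad K=\eta^4. \tag{6}
$$

**Theorem 5.** *For every $\delta\in(0,1)$ and $B\ge1$, there are $C,\eta_0>0$ such that for all $\eta<\eta_0$, the following statements hold for this system with joint probability at least $1-\delta$.*

*(a) With $\mathbb D_3$, every solution with $|e(0)|\le\eta^{2/3}$ satisfies $\limsup_{t\to\infty}|e(t)|\le C\eta$.*

*(b) With $\mathbb D_4$, every solution with $|e(0)|\le B$ satisfies $\liminf_{t\to\infty}|e(t)|\ge B$.*

*(c) With $\mathbb D_5$, every solution with $|e(0)|\le B$ satisfies $\limsup_{t\to\infty}|e(t)|\le C\eta$.*

With three samples, the leading model error $\eta\xi_3p_3$ has zero mean and zero mean slope along the reference. It acts as a dither whose averaged effect is an additional gain $\frac{163}{20}\eta^2\xi_3^2$. This gain is positive for either sign of the unknown $\xi_3$, and it suppresses a remaining bias of order $\eta^3$. The fourth sample removes the dither but leaves a bias of that order. The fifth sample reduces the bias enough for the feedback to handle it.

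Stabilization by oscillation is the principle of vibrational control (Meerkov, 1980), and its insensitivity to signs is used by Scheinker and Krstić (2013). Here the regression error supplies the oscillation. Multiplying $K$, $s$, $\sigma_{\rm on}$ and the frequency of $r$ by a common factor only rescales time. The example therefore exists for every gain, although the gain remains small relative to the model errors in (a) and (b).

**Corollary 6.** *In Theorem 5, let $\delta<1/2$ and $\eta<\eta_0$. No certificate with confidence above $1/2$ for $\mathbb D_3$ proves that the solution with $e(0)=0$ satisfies $\limsup_{t\to\infty}|e(t)|<B$.*

The best certifiable bound thus exceeds the actual bound $C\eta$ by a factor of at least $B/(C\eta)$, which is unbounded as $\eta\to0$. Better variance bounds or a better Lyapunov function cannot close this gap. Moreover, every measure that is monotone under inclusion rates $\mathbb D_4$ at least as highly as $\mathbb D_3$. This includes posterior variance, mutual information and the $\rho$-gap with fixed parameters.

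### 5.2 Regulation with Correlated Outputs

We next take $d=2$ and $r\equiv0$, and distinguish two mutually exclusive outcomes.

**Definition 7.** Let $\delta\in(0,1)$, and let $\mathbb B$ be the closed disc of radius $1/\delta$ around the origin.

- The loop (2) is *$\delta$-stable* if, for every $K\in[\delta,1/\delta]$, its Jacobian at the origin is Hurwitz and all solutions starting in $\mathbb B$ converge exponentially to one equilibrium of norm at most $\delta$.
- It is *$\delta$-unstable* if, for every $K\in[\delta,1/\delta]$, this Jacobian has an eigenvalue with positive real part and the solution leaves $\mathbb B$ for almost every initial state in $\mathbb B$.

**Theorem 8.** *Let $\theta_1,\dots,\theta_m\in[0,1]$ and $\delta\in(0,1)$. For $A=I_2$, there are squared exponential kernels, a noise covariance $\Sigma_{\rm on}\succ0$ and data sets $\mathbb D_1\subset\dots\subset\mathbb D_m$ with inputs in the unit disc such that, for every $j$,*
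$$
P(\delta\text{-stable with }\mathbb D_j)\ge\theta_j-\delta,\qquad
P(\delta\text{-unstable with }\mathbb D_j)\ge1-\theta_j-\delta .
$$
*The example can be constructed in either of two ways:*

*(i) the inputs are deterministic, and consecutive data sets differ by one sample;*

*(ii) the inputs are i.i.d. and independent of $f$ and the noise, and $\mathbb D_j$ consists of the first $N_j$ samples, for suitable $N_1<\dots<N_m$.*

For instance, single samples can switch the loop between nearly certain stability and nearly certain instability any prescribed number of times. The model error in the construction is approximately a rotation plus a saddle field, and the loop is stable when the rotation dominates, as in Crauel et al. (2007). Strongly correlated noise allows a sample to reduce one of the two components while leaving the other almost unchanged.

The correlation can equally be placed in the prior. The change of coordinates $x\mapsto\Sigma_{\rm on}^{-1/2}x$ gives white noise and a coregionalization model with $A=\Sigma_{\rm on}^{-1/2}$, as considered by Lederer et al. (2021). The discs then become ellipses.

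### 5.3 Regulation with Independent Outputs

Correlation is necessary for Theorem 8. Let $J_{\mathbb D}$ be the Jacobian of $h_{\mathbb D}$ at the origin, so that $J_{\mathbb D}-KI$ is the Jacobian of (2) at the set point $r\equiv0$.

**Theorem 9.** *Under Assumptions 1 and 2, let $A=I_d$, let $\Sigma_{\rm on}$ be diagonal, and let $\mathbb D\subset\mathbb D'$. If $J_{\mathbb D}-KI$ is Hurwitz with probability at least $1-\delta$, then $J_{\mathbb D'}-2dKI$ is Hurwitz with probability at least $1-2^d\delta$. For $d\le2$, the same bound holds for $J_{\mathbb D'}-KI$.*

With two independent outputs, further data can thus at most quadruple the probability that the Jacobian is not Hurwitz. By Theorem 8, no such bound holds for correlated outputs, even if the gain is increased by a constant factor.

## 6 Conclusion

For control laws that cancel a correctly specified GP mean, Lyapunov certificates with confidence above $1/2$ are monotone in the data. Actual stability and tracking are not, and one sample can reverse them with probability close to one. Refinements of the $\rho$-gap that rely on such certificates therefore cannot approximate the actual error within a universal factor. Our examples use extreme hyperparameters and are not offered as an explanation of any particular experiment. Training inputs generated in closed loop, and selection rules that inspect the targets, lie outside our assumptions.

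## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.
- S. Barthelmé, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. *Ann. Statist.*, 51, 2023.
- L. Chen, Y. Min, M. Belkin, A. Karbasi. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.
- H. Crauel, T. Damm, A. Ilchmann. Stabilization of linear systems by rotation. *J. Differential Equations*, 234, 2007.
- X. Dai, A. Lederer, Z. Yang, S. Hirche. Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning. arXiv:2305.08169, 2023.
- T. A. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 43, 2002.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53:281–301, 1983.
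- A. Lederer, J. Umlauft, S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.
- A. Lederer, A. Capone, J. Umlauft, S. Hirche. How training data impacts performance in learning-based control. arXiv:2005.12062, 2020.
- A. Lederer, A. Capone, T. Beckers, J. Umlauft, S. Hirche. The impact of data on the stability of learning-based control. *L4DC*, 2021. Extended version: arXiv:2011.10596.
- A. Lederer, J. Umlauft, S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415, 2023.
- M. Loog, T. Viering, A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- S. M. Meerkov. Principle of vibrational control: Theory and applications. *IEEE Trans. Automat. Control*, 25, 1980.
- S. M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra Appl.*, 266, 1997.
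- A. Scheinker, M. Krstić. Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions. *IEEE Trans. Automat. Control*, 58, 2013.
- T. Viering, M. Loog. The shape of learning curves: A review. *IEEE Trans. Pattern Anal. Mach. Intell.*, 45, 2023.
- X. Zeng, L. Bako, N. Ozay. Noise sensitivity of the semidefinite programs for direct data-driven LQR. arXiv:2412.19705, 2024.

## Appendix A: Model Errors and Certificates

Write $\Pi Y=Y-E[Y\mid\mathbb D]$, so that $h_{\mathbb D}=\Pi g$. We use two elementary facts.

- **(P1)** By Jensen's inequality, $E\|\Pi Y\|\le2E\|Y\|$ for a random function $Y$ and the supremum or $C^1$ norm on a compact set.
- **(P2)** In a centered jointly Gaussian family, suppose that finitely many observations converge in $L^2$ to linearly independent limits. Then the conditional expectation of any fixed member converges in $L^2$, because the Gram matrices converge to an invertible matrix.

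**Proof of Lemma 2.** By scaling, take $s=1$, and enlarge $I$ to contain the inputs. Write $g(x)=F(x/\ell)$, where
$$
F(x)=e^{-x^2/2}\sum_{k\ge0}\zeta_k\frac{x^k}{\sqrt{k!}}
$$
and the $\zeta_k$ are independent standard normal variables. The Taylor coefficient $c_k=F^{(k)}(0)/k!$ equals $\zeta_k/\sqrt{k!}$ plus a linear combination of $\zeta_0,\dots,\zeta_{k-1}$. For large $\ell$, the mean value theorem for divided differences gives
$$
\sup_{v_0,\dots,v_k\in I}\left|\ell^kg[v_0,\dots,v_k]-c_k\right|\le\frac{C}{\ell}\sup_{[-1,1]}|F^{(k+1)}|, \tag{7}
$$
and the last supremum is square integrable.

The targets span the same space as their divided differences at $z_1,\dots,z_{k+1}$, for $k=0,\dots,n-1$. After multiplication by $\ell^k$, these converge in $L^2$ to $c_k$, since the noise contributes $O(\ell^k\sigma_{\rm on})$. By (P2), $\xi_n:=\Pi c_n$ converges in $L^2$ to $\zeta_n/\sqrt{n!}$.

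With the Lagrange polynomials $L_j$ of the inputs, we have
$$
g(x)=\sum_{j\le n}L_j(x)g(z_j)+p_n(x)\,g[z_1,\dots,z_n,x].
$$
Apply $\ell^n\Pi$. Since $\Pi g(z_j)=-\Pi\epsilon^{(j)}$, the sum has expected supremum $O(\ell^n\sigma_{\rm on})=O(1/\ell)$. By (7) and (P1), the last term becomes $\xi_np_n$, up to an error with expected supremum $O(1/\ell)$. ∎

**Proof of Lemma 3.** Let $\Phi$ be the standard normal distribution function. For a standard Gaussian vector $Y$, convex sets $B_0,B_1$ of positive probability and $\lambda\in(0,1)$, the inequality of Ehrhard (1983) states
$$
\Phi^{-1}\big(P(Y\in(1-\lambda)B_0+\lambda B_1)\big)\ge(1-\lambda)\Phi^{-1}\big(P(Y\in B_0)\big)+\lambda\Phi^{-1}\big(P(Y\in B_1)\big).
$$
Taking linear preimages extends it to every centered Gaussian $Y$. Applied to the sections of a convex set $B$ in a product space, it shows that $\{(v,t):\Phi(t)<P((v,Y)\in B)\}$ is convex. Using this twice, we find that
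$$
C_1=\{(x,t_1):\Phi(t_1)<P(x+W\in C)\},\qquad
C_2=\{(t_1,t_2):\Phi(t_2)<P((X,t_1)\in C_1)\}
$$
are convex. Let $Z_1,Z_2$ be standard normal variables, independent of each other and of $X$. Since $\Phi(Z_i)$ is uniformly distributed,
$$
P((Z_1,Z_2)\in C_2)=P((X,Z_1)\in C_1)=P(X+W\in C).
$$

We may assume $P(X\in C)<1$. Define $a\ge0$ by $\Phi(a)=\max\{1/2,P(X\in C)\}$. If $x\notin C$, there is a vector $v$ with $v^T(c-x)>0$ for all $c\in C$. Then $P(x+W\in C)\le P(v^TW>0)\le1/2$, so $(x,0)\notin C_1$. Hence
$$
P((X,0)\in C_1)\le P(X\in C)\le\Phi(a),
$$
which means that $(0,a)\notin C_2$. The convex set $C_2$ therefore lies in a closed half-plane whose boundary passes through $(0,a)$. Such a half-plane has standard Gaussian measure at most $\Phi(a)$. ∎

**Proof of Theorem 4.** In the separable Fréchet space $\mathcal F^S$, put
$$
X=(h_{\mathbb D'},\dots,h_{\mathbb D'}),\qquad W=(\mu_{\mathbb D'}-\mu_{\mathbb D_j})_{j\le S},\qquad \mathcal C=\mathcal C_1\times\dots\times\mathcal C_S .
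$$
Since $W$ is a linear function of the targets in $\mathbb D'$, the elements $X$ and $W$ are independent and centered Gaussian. By (4), $\gamma=P(X+W\in\mathcal C)$.

Let $\mathcal K\subset\mathcal C$ be compact, and let $\mathcal K'$ be its closed convex hull. A continuous linear functional attains its maximum on $\mathcal K$, so every open or closed half-space containing $\mathcal K$ also contains $\mathcal K'$. Thus $\mathcal K'\subset\mathcal C$. By the Hahn–Banach theorem and separability, $\mathcal K'$ is a countable intersection of closed half-spaces. Apply Lemma 3 to the first $n$ defining functionals and let $n\to\infty$. This gives
$$
P(X+W\in\mathcal K)\le\max\{1/2,P(X\in\mathcal K')\}\le\max\{1/2,P(X\in\mathcal C)\}.
$$
By inner regularity, the supremum of the left side over $\mathcal K$ is $\gamma$. The first claim follows.

For sharpness, take $K=1$, $s=\ell^3$, $\sigma_{\rm on}=1$ and the inputs $z_1=0$, $z_2=1$. Require $\dot V\le0$ for $1\le|e|\le2$. By Lemma 2, uniformly on this region,
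$$
\ell^{-2}\dot V/2=\xi_1e^2+o_P(1)\ \text{ for one sample},\qquad
\ell^{-1}\dot V/2=\xi_2e^2(e-1)+o_P(1)\ \text{ for two}.
$$
As $\ell\to\infty$, the first confidence tends to $1/2$. The second tends to $0$, because $e^2(e-1)$ has opposite signs at $e=\pm2$. ∎

## Appendix B: The Scalar Tracking Example

Let $\langle\cdot\rangle$ denote the average over $t\in[0,2\pi]$. The node polynomials are $p_3(x)=x^3-\frac{39}{8}x$ and $p_4(x)=(x-1)p_3(x)$. Define the polynomial
$$
q(v)=\left\langle p_3'(r(t)+v)\int_0^tp_3(r(t')+v)\,dt'\right\rangle .
$$

**Lemma 10.** *For the reference (5) and all $v\in\mathbb R$,*
$$
\langle p_3(r+v)\rangle=v^3,\qquad \langle p_4(r+v)\rangle>1,\qquad q(0)=0,\qquad q'(0)=-\tfrac{163}{20}.
$$

*Proof.* Since $r(t+\pi)=-r(t)$, the odd moments of $r$ vanish. Expanding the square gives
$$
r^2=\tfrac{13}8+\tfrac{19}8\cos2t+2\cos4t+\tfrac32\cos6t+\cos8t+\tfrac12\cos10t-\tfrac12\sin6t. \tag{8}
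$$
Thus $\langle r^2\rangle=\frac{13}8$ and, by Parseval's identity, $\langle r^4\rangle=\frac{1195}{128}$. It follows that $\langle p_3(r+v)\rangle=v^3$ and $\langle p_3'(r)\rangle=0$, and that
$$
\langle p_4(r+v)\rangle=v^2\left(v^2-v+\tfrac{39}8\right)+\tfrac{181}{128}>1 .
$$

Let $G(t)=\int_0^tp_3(r(t'))\,dt'$. This function is $2\pi$-periodic and satisfies $G(t+\pi)=G(\pi)-G(t)$. Since $p_3'(r)$ is $\pi$-periodic,
$$
q(0)=\langle p_3'(r)G\rangle=\tfrac12G(\pi)\langle p_3'(r)\rangle=0 .
$$
An antiderivative of $r$ is $R=\sin t+\frac13\sin3t+\frac15\sin5t+\frac12\cos t$. Differentiating $q$, integrating by parts and using $\langle Rr\rangle=0$, we obtain
$$
q'(0)=6\langle rG\rangle+\pi\langle p_3'(r)\rangle^2=-6\langle R\,p_3(r)\rangle=-6\langle Rr^3\rangle .
$$
Multiplying (8) by (5) shows that the coefficients of $\sin t$, $\sin3t$, $\sin5t$ and $\cos t$ in $r^3$ are $-\frac{15}{32}$, $-\frac{11}{32}$, $-\frac38$ and $\frac{27}4$. Hence
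$$
\langle Rr^3\rangle=\tfrac12\left(-\tfrac{15}{32}-\tfrac{11}{96}-\tfrac3{40}+\tfrac{27}8\right)=\tfrac{163}{120}. \qquad∎
$$

**Proof of Theorem 5.** Let $I=[-B-6,B+6]$. Since $|r|\le4$, we have $r+e\in I$ whenever $|e|\le B+2$. The parameters (6) satisfy the hypothesis of Lemma 2 for $n\le5$. By that lemma and Markov's inequality, there is a constant $C_0=C_0(\delta,B)$ such that, for all small $\eta$, the event
$$
C_0^{-1}\le|\xi_n|\le C_0,\qquad \sup_I\left|h_{\mathbb D_n}-\eta^{2n-5}\xi_np_n\right|\le C_0\eta^{2n-3},\qquad n=3,4,5,
$$
has probability at least $1-\delta$. We work on this event. All constants below depend only on $\delta$ and $B$, and $\eta$ is sufficiently small.

In all three cases, the right side of (2) is $O(\eta)$ for $|e|\le B+2$. A solution with $e(0)=v$ and $|v|\le B+1$ therefore stays in this range for one period and moves by $O(\eta)$. Let $\Psi(v)=e(2\pi)$ be the period map.

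(a) Put $a=\eta\xi_3$. Then $\dot e=a\,p_3(r+e)+O(\eta^3)$, so on $[0,2\pi]$,
$$
e(t)=v+a\int_0^tp_3(r(t')+v)\,dt'+O(\eta^2).
$$
Substituting this into the differential equation, expanding $p_3$ around $r+v$ and using Lemma 10 yields
$$
\Psi(v)=v+2\pi av^3+2\pi a^2q(v)+O(\eta^3).
$$
For $|v|\le\eta^{2/3}$, both $av^3$ and $a^2v^2$ are $O(\eta^3)$. Therefore
$$
\Psi(v)=\left(1-\tfrac{163\pi}{10}a^2\right)v+O(\eta^3),\qquad\text{and hence}\qquad
|\Psi(v)|\le(1-c\eta^2)|v|+C_1\eta^3
$$
for constants $c,C_1>0$. Since $c\eta^{8/3}\ge C_1\eta^3$, the interval $|v|\le\eta^{2/3}$ is invariant under $\Psi$. Iteration gives $\limsup_k|e(2\pi k)|\le C_1\eta/c$. The motion within a period adds $O(\eta)$.

(b) Now $\dot e=\eta^3\xi_4p_4(r+e)+O(\eta^4)$. For $|v|\le B+1$, this gives
$$
\Psi(v)=v+2\pi\eta^3\xi_4\langle p_4(r+v)\rangle+O(\eta^4).
$$
Suppose that $\xi_4>0$. By Lemma 10, $\Psi(v)\ge v+c'\eta^3$ on this interval for some $c'>0$. Hence $e(2\pi k)\ge B+1$ for some $k$. Solutions of a scalar equation cannot cross, so during the next period $e$ stays above the solution that starts from $B+1$. That solution stays above $B$ and ends the period above $B+1$. By induction, $e(t)\ge B$ for all $t\ge2\pi k$. If $\xi_4<0$, the same argument gives $e(t)\le-B$ for all large $t$.

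(c) Here $\dot e=-\eta^4e+O(\eta^5)$. The interval $[-B,B]$ is invariant, and variation of constants gives $\limsup_t|e(t)|=O(\eta)$. ∎

**Proof of Corollary 6.** By Theorem 4, such a certificate would also have confidence above $1/2$ for $\mathbb D_4$. By Theorem 5(b), the property that it proves has probability at most $\delta<1/2$ with $\mathbb D_4$. This is a contradiction. ∎

## Appendix C: Set-Point Regulation

**Lemma 11.** *Let $h_0(x)=(ax_2,\,bx_1)^T$. If $ab<0$, then (2) with $r\equiv0$ is $\delta$-stable for all $h$ in a neighborhood of $h_0$ in $\mathcal F$. If $ab>\delta^{-2}$, it is $\delta$-unstable for all $h$ in a neighborhood of $h_0$.*

*Proof.* Use the coordinates $(\sqrt{|b|}\,x_1,\sqrt{|a|}\,x_2)$. The matrix of $h_0$ becomes $\lambda S$, where
$$
\lambda=\sqrt{|ab|},\qquad S=\begin{bmatrix}0&\operatorname{sgn}a\\ \operatorname{sgn}b&0\end{bmatrix}.
$$
In these coordinates, let $\mathbb B'$ be a closed disc around the origin that contains the image of $\mathbb B$. Consider all $h$ with $\|h(0)\|<\kappa$ whose Jacobian is within $\kappa$ of $\lambda S$ on $\mathbb B'$. While two solutions remain in $\mathbb B'$, their difference $v$ satisfies
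$$
\dot v=(\lambda S-KI)v+\Delta,\qquad \|\Delta\|\le\kappa\|v\|.
$$

If $ab<0$, then $S$ is skew-symmetric. For $K\ge\delta$,
$$
v^T\dot v\le-(\delta-\kappa)\|v\|^2,\qquad e^T\dot e\le-(\delta-\kappa)\|e\|^2+\kappa\|e\| .
$$
For small $\kappa$, the disc $\mathbb B'$ is forward invariant and the flow on it is an exponential contraction. The flow maps commute, so they share their unique fixed point. This equilibrium has norm at most $\kappa/(\delta-\kappa)$, which can be made arbitrarily small.

If $ab>\delta^{-2}$, then $S$ is symmetric, $S^2=I$ and $\lambda>1/\delta$. Take $\kappa<\lambda-1/\delta$. For $K\le1/\delta$, the quantity $Q=v^TSv\le\|v\|^2$ satisfies
$$
\tfrac12\dot Q\ge(\lambda-K-\kappa)\|v\|^2\ge(\lambda-K-\kappa)Q .
$$
Two solutions with $Q(0)>0$ therefore cannot both remain in $\mathbb B'$. The closed set of initial states whose solutions remain in $\mathbb B'$ thus meets each line parallel to the $+1$ eigenvector of $S$ at most once. By Fubini's theorem, it has measure zero.

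The eigenvalues of $\lambda S$ are $\pm i\lambda$ in the first case and $\pm\lambda$ in the second. The conditions on the Jacobian follow by continuity for small $\kappa$. ∎

**Proof of Theorem 8.** After changing each $\theta_j$ by at most $\delta/4$, we may assume $\theta_j\in(0,1)$. It then suffices to prove the two probability bounds with a loss of $3\delta/4$. Put $t_j=\tan^2(\pi\theta_j/2)$.

*The model.* Let $F_1,F_2$ be independent centered GPs on $\mathbb R^2$ with kernel $\exp(-\|x-x'\|^2/2)$, and let $n_\pm=(1,\pm1)^T/\sqrt2$. For $\tau,\varsigma>0$ and an integer $\ell$, set
$$
f_1(x)=\tau\ell F_1(x_1/\ell^2,\,x_2/\ell),\qquad f_2(x)=\tau\ell F_2(x_1/\ell,\,x_2/\ell^2),
$$
$$
\epsilon^{(i)}=\tau(\varsigma\zeta_in_++\ell\zeta_i'n_-),
$$
where the $\zeta_i,\zeta_i'$ are independent standard normal variables. This model satisfies Assumption 1 and has $\Sigma_{\rm on}\succ0$.

The variables $G_1=\partial_2F_1(0)$, $G_2=\partial_1F_2(0)$, $F_1(0)$ and $F_2(0)$ are independent and standard normal. Taylor's theorem gives
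$$
g(x)=g(0)+\tau(G_1x_2,\,G_2x_1)^T+\varrho(x), \tag{9}
$$
where the expected $C^1$ norm of $\varrho$ on any compact set is $O(1/\ell)$ for fixed $\tau$. Put $U_\pm=(G_1\pm G_2)/\sqrt2$.

*Samples on the diagonals.* A *design* is a finite list of inputs $\varsigma\sqrt{\iota_i}\,(\omega_i,1)^T$, with $\iota_i\ge0$ and $\omega_i\in\{+1,-1\}$. Define
$$
\alpha_\pm=1+\sum_{i:\,\omega_i=\pm1}\iota_i,\qquad \vartheta=\frac2\pi\arctan\sqrt{\alpha_+/\alpha_-}.
$$
Let $\mathbb D$ consist of a fixed design and at least $\ell^4$ further samples at the origin. Let $\bar y=g(0)+\bar\epsilon$ be the average of these further targets. Then $\bar\epsilon=O(1/\ell)$ in $L^2$. The deviations of these targets from $\bar y$ are independent of $g$, $\bar y$ and the other targets. Conditioning on $\mathbb D$ therefore amounts to conditioning on
$$
\frac{\bar y}{\tau\ell},\qquad \frac{n_+^T(y^{(i)}-\bar y)}{\tau\varsigma},\qquad \frac{n_-^T(y^{(i)}-\bar y)}{\tau\ell},
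$$
where $i$ runs over the design. As $\ell\to\infty$, these variables converge in $L^2$ to
$$
(F_1(0),F_2(0))^T,\qquad \sqrt{\iota_i}\,U_{\omega_i}+\zeta_i,\qquad \zeta_i' .
$$
The limits are linearly independent. By (P2), $\Pi U_\pm$ converge to independent variables $\tilde U_\pm\sim\mathcal N(0,1/\alpha_\pm)$. Moreover, $\Pi g(0)=-\Pi\bar\epsilon\to0$, and $\Pi\varrho\to0$ by (P1). By (9), $h_{\mathbb D}$ converges in law in $\mathcal F$ to $(ax_2,bx_1)^T$, where
$$
a=\frac{\tau(\tilde U_++\tilde U_-)}{\sqrt2},\qquad b=\frac{\tau(\tilde U_+-\tilde U_-)}{\sqrt2},\qquad ab=\frac{\tau^2}2\left(\tilde U_+^2-\tilde U_-^2\right).
$$
A ratio of independent standard normal variables is Cauchy distributed, so $P(ab<0)=\vartheta$. Also, $P(ab>\delta^{-2})\to1-\vartheta$ as $\tau\to\infty$. Lemma 11 and the portmanteau theorem now give the following statement.

$(\ast)$ *Given $\varsigma$ and finitely many designs, there is a $\tau$ such that, for all large $\ell$, each design yields a $\delta$-stable loop with probability at least $\vartheta-\delta/4$ and a $\delta$-unstable loop with probability at least $1-\vartheta-\delta/4$.*

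*Case (i).* Start from the empty design. One new input can increase either $\alpha_+$ or $\alpha_-$ by any nonnegative amount. Choose the $j$-th input so that $\alpha_+/\alpha_-=t_j$ afterwards, which gives $\vartheta=\theta_j$. Choose $\varsigma$ so small that all $m$ inputs lie in the unit disc. Let $\mathbb D_j$ consist of $\ell^4$ samples at the origin and the first $j$ of these inputs, and apply $(\ast)$.

*Case (ii).* For an integer $k\ge2$, put $\iota_i=k^{3i}$ for $i\le m$, and $\varsigma^2=1/(2k^{3m})$. For large $\ell$, let the input distribution have

- mass $t_ik^{1-2i}\ell^{-4}$ at $\varsigma\sqrt{\iota_i}\,(1,1)^T$,
- mass $k^{1-2i}\ell^{-4}$ at $\varsigma\sqrt{\iota_i}\,(-1,1)^T$,
- all remaining mass at the origin.

Put $N_j=k^{2j}\ell^4$. As $\ell\to\infty$, the counts of the nonzero inputs in $\mathbb D_j$ converge in law to independent Poisson variables with means $t_ik^{1+2(j-i)}$ and $k^{1+2(j-i)}$.

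Consider these limiting counts as $k\to\infty$. Those with $i>j$ vanish with probability tending to one. Those with $i<j$ contribute $O(k^{3j})$ to $\alpha_\pm$ in expectation. Those with $i=j$ contribute $(t_j+o_P(1))k^{3j+1}$ to $\alpha_+$ and $(1+o_P(1))k^{3j+1}$ to $\alpha_-$. Thus $\vartheta\to\theta_j$ in probability.

We can therefore fix $k$ and, for each $j$, a finite set of count vectors with limiting probability above $1-\delta/4$ on which $|\vartheta-\theta_j|\le\delta/4$. For these counts and large $\ell$, at least $\ell^4$ samples lie at the origin. Condition on the inputs and apply $(\ast)$ to the finitely many resulting designs. The total loss is at most $3\delta/4$. ∎

**Proof of Theorem 9.** The $d$ regression problems are independent. Hence $J_{\mathbb D}$ has independent centered Gaussian rows, and $SJ_{\mathbb D}$ has the same law as $J_{\mathbb D}$ for each of the $2^d$ diagonal sign matrices $S$. Consider the set
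$$
\mathcal T=\{J:\det(KI-SJ)>0\text{ for all }S\},
$$
which also arises in the study of the sign-real spectral radius (Rump, 1997). If $SJ-KI$ is Hurwitz, then $\det(KI-SJ)>0$. A union bound gives $P(J_{\mathbb D}\in\mathcal T)\ge1-2^d\delta$.

When all rows but one are fixed, the section of $\mathcal T$ is convex, because each determinant is affine in the remaining row. It is also symmetric, because all signs occur. By (4), each row of $J_{\mathbb D}$ is the corresponding row of $J_{\mathbb D'}$ plus an independent vector. Replacing the rows one at a time and applying Anderson's theorem gives
$$
P(J_{\mathbb D'}\in\mathcal T)\ge P(J_{\mathbb D}\in\mathcal T)\ge1-2^d\delta .
$$

Now let $J\in\mathcal T$, and denote its principal submatrices by $J_{\mathcal I}$. The function
$$
S\mapsto\det(I-SJ/K)=\sum_{\mathcal I\subset\{1,\dots,d\}}(-K)^{-|\mathcal I|}\det J_{\mathcal I}\prod_{i\in\mathcal I}S_{ii}
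$$
is positive and has average $1$ over all $S$. Multiplying by $\prod_{i\in\mathcal I}S_{ii}$ and averaging shows that $|\det J_{\mathcal I}|<K^{|\mathcal I|}$ for every nonempty $\mathcal I$. For complex $z$ with $|z|\ge2dK$, it follows that
$$
|\det(I-J/z)-1|\le\left(1+\tfrac1{2d}\right)^d-1<1 .
$$
All eigenvalues of $J$ therefore have modulus below $2dK$, and $J-2dKI$ is Hurwitz. For $d\le2$, the inequalities $|J_{ii}|<K$ and $\det(KI-J)>0$ already imply that $J-KI$ is Hurwitz. ∎
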